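# No reference measure is universal for the empirical approximation of average cost Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov decision process whose kernel is dominated by a probability measure $\mu$ can be approximated by sampling $\mu$ and renormalizing the transition density on the sample. We ask how $\mu$ should be chosen for the average cost criterion on $\mathbb R^d$. We exhibit two stable linear Gaussian systems in the plane such that, for every choice of $\mu$, the larger of their two approximate costs tends to infinity almost surely. The same happens for every positive quadrature rule, and, once a second action is added, the computed policies can be arbitrarily far from optimal. Nevertheless, each individual model satisfying a drift condition and mild regularity conditions has a measure $\mu$ for which the method converges. For systems driven by standard Gaussian noise in dimension $d\ge2$, a log-concave $\mu$ works for all stable dynamics if and only if its level sets are asymptotically Euclidean balls. The density proportional to $e^{-|y|}$ gives value and policy errors of order $n^{-1/2}$ in every dimension.

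**Keywords:** Markov decision processes; long-run average cost; empirical distributions; reference measure; quadrature rules

**AMS Subject Classification:** 90C40; 60J05; 65C05

## 1. Introduction

The subject of this paper is the numerical method proposed by Dufour and Prieto-Rumeau [2] for Markov decision processes (MDPs) under the long-run average cost criterion. One writes the transition kernel as $Q(dy|x,a)=q(y|x,a)\mu(dy)$, draws an i.i.d. sample $Y_1,\dots,Y_n$ from $\mu$, and solves the finite state MDP with transition probabilities
$$Q_n(\{Y_k\}|x,a)=\frac{q(Y_k|x,a)}{\sum_{j=1}^n q(Y_j|x,a)}.\tag{1.1}$$
In [2], the errors in the resulting optimal value and canonical policy are bounded by a multiple of the Wasserstein distance between $\mu$ and its empirical distribution.

The measure $\mu$ is not determined by the control model, since any equivalent measure also dominates $Q$. It enters [2] through global bounds on $q$, and these bounds exclude every nontrivial linear Gaussian system (Remark 2.3 below). The method is still well defined for such systems, and $Q_n$ converges to $Q$ locally uniformly for every $\mu$. We therefore ask whether the choice of $\mu$ can decide if the method converges, and whether some choice, such as a very heavy-tailed one, is safe for all stable models.

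Our main results are the following.

- **No choice is safe.** There are two explicit planar Gaussian autoregressions, both exactly stationary after two steps, such that for every $\mu$ the larger of their two approximate costs diverges (Theorem 4.2). This holds as well for any deterministic or random nodes with positive weights. A variant with two actions shows that the canonical policies also fail (Theorem 4.3).
- **Each model has a good choice.** Under a geometric drift condition and mild regularity conditions, some $\mu$ makes both the values and the costs of the canonical policies converge (Theorem 5.1). Thus two is the smallest possible number of models in the first result.
- **For Gaussian noise, what matters is the shape of the level sets.** In dimension $d\ge2$, a log-concave $\mu$ works for all stable systems with a given Gaussian noise if and only if its level sets are asymptotically balls in the metric of the noise (Theorem 6.3). One such measure yields errors of order $n^{-1/2}$, without Lipschitz conditions (Theorem 6.4). For comparison, the Wasserstein distance in [2] is at least of order $n^{-1/d}$ when $\mu$ has a density.

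Kernels of the form (1.1) go back to Tauchen and Hussey [14], who used Gaussian quadrature, and to Rust [11], who used random nodes. Their convergence results concern compact state spaces. The loss of accuracy of such discretizations on small grids, for very persistent autoregressions, is well documented [10]. Example 6.5 shows that the Tauchen–Hussey chain can actually diverge as the grid grows, even when all the eigenvalues of the system are zero.

Belomestny, Schoenmakers and Zorina [1] study a related mesh method with a finite horizon. They obtain the rate $n^{-1/2}$ on compact spaces and, after truncation, a slower rate on unbounded ones. For the average cost, convergent approximations are given in [9,12]. These are based on quantization and require integrals of the kernel over cells, whereas (1.1) uses only point values of its density.

The work closest to our question concerns the truncation of infinite Markov chains. Wolf [15] and Infanger, Glynn and Liu [7] give chains for which a particular truncation scheme has the wrong stationary limit. It is also shown in [7] that truncation to sublevel sets of a Lyapunov function converges, and we borrow this idea in Section 5. Our negative result has a stronger order of quantifiers: the two models are fixed first, and they defeat all choices of nodes and weights.

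The cause of the failure is a spurious attractor far from the origin. It resembles the overflow oscillations of stable digital filters [3], and we compare its entrance and exit probabilities in the spirit of [4]. The main difficulty is to locate this attractor without any information on the nodes or weights.

Sections 2 and 3 introduce the control model and its approximations. The negative result is proved in Section 4 and the existence result in Section 5. Section 6 treats systems with Gaussian disturbances.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(z,s)$ for a closed Euclidean ball and $\ell$ for Lebesgue measure. The continuous functions bounded by a multiple of $w$ form the space $\mathbb C_w(X)$. The *overlap* of two probability measures is the total mass of their minimum. Constants denoted by $C$ may change from line to line, but depend neither on $n$ nor on the sample. A statement holds *with high probability* (w.h.p.) if it holds on events whose probability tends to one.

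## 2. The control model

We consider a model $\mathcal M=(X,A,Q,c)$ with $X=\mathbb R^d$ and a compact metric action space $A$. All actions are feasible at every state. We put $Qv(x,a)=\int v(y)Q(dy|x,a)$. The average cost of a policy $\pi$ is
$$J(x,\pi)=\limsup_{t\to\infty}\frac1t\,E^{\pi,x}\Big[\sum_{k=0}^{t-1}c(x_k,a_k)\Big].$$
The set of measurable maps $f:X\to A$, viewed as stationary policies, is denoted by $\mathbb F$.

**Assumption H.**

(H1) We have $Q(dy|x,a)=p(y|x,a)\,dy$, and $p$ and $c$ are jointly continuous.

(H2) There are a continuous $w:X\to[1,\infty)$, tending to infinity with $|x|$, and constants $\gamma\in(0,1)$ and $b,\bar c>0$ such that $Qw(x,a)\le\gamma w(x)+b$ and $|c(x,a)|\le\bar c\sqrt{w(x)}$.

(H3) For each compact $K\subset X$, $\int w(y)\sup_{x\in K,\,a\in A}p(y|x,a)\,dy<\infty$.

(H4) Any two of the measures $Q(\cdot|x,a)$ have positive overlap.

Our first lemma is the contraction argument of Hairer and Mattingly [5]; see [13] for its use with Bellman operators.

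**Lemma 2.1.** *Let $P$ be a stochastic kernel on a Borel set $S$ given $S\times A$, and let $V\ge1$ satisfy $PV\le\gamma V+b$, with $\gamma\in(0,1)$ and $b>0$. Suppose that $P(\cdot|x,a)$ and $P(\cdot|x',a')$ have overlap at least $\eta>0$ whenever $V(x),V(x')\le R:=4b/(1-\gamma)$. There are $\tau>0$ and $\rho<1$, depending only on $(\gamma,b,\eta)$, such that $\bar V=1+\tau V$ satisfies*
$$\int\bar V(y)\,|P(dy|x,a)-P(dy|x',a')|\le\rho\,(\bar V(x)+\bar V(x'))\tag{2.1}$$
*for all $x,x',a,a'$. Consequently, if $c/V$ is bounded, the operator $\mathcal Tv=\inf_a\{c+Pv\}$ is a $\rho$-contraction for the seminorm*
$$[v]=\sup_{x,x'}\frac{v(x)-v(x')}{\bar V(x)+\bar V(x')}=\min_{t\in\mathbb R}\sup_x\frac{|v(x)-t|}{\bar V(x)}.$$

*Proof.* Put $\tau=\eta/(2b)$ and $s=V(x)+V(x')$. If $s\le R$, the integral is at most
$$2-2\eta+\tau(\gamma s+2b)\le\max\{1-\eta/2,\gamma\}\,(2+\tau s).$$
If $s>R$, it is at most
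$$2+\tau s\,\frac{1+\gamma}2\le\frac{2+\tau R(1+\gamma)/2}{2+\tau R}\,(2+\tau s).$$
This proves (2.1). The two expressions for $[v]$ agree, as one sees by taking $t=\sup(v-[v]\bar V)$. Finally,
$$(\mathcal Tu-\mathcal Tv)(x)-(\mathcal Tu-\mathcal Tv)(x')\le\sup_{a,a'}\{P(u-v)(x,a)-P(u-v)(x',a')\},$$
and (2.1) bounds the right-hand side by $\rho[u-v](\bar V(x)+\bar V(x'))$. □

**Proposition 2.2.** *Under Assumption H, there are $g^*\in\mathbb R$ and $h\in\mathbb C_{\sqrt w}(X)$ solving the average cost optimality equation (ACOE)*
$$g^*+h(x)=\min_{a\in A}\{c(x,a)+Qh(x,a)\},$$
*and $g^*$ is the optimal average cost. For $f\in\mathbb F$, the cost $J(f)=J(x,f)$ does not depend on $x$. With $\Phi=c+Qh-h-g^*$, it satisfies*
$$J(f)-g^*\le\frac b{1-\gamma}\,\sup_x\frac{\Phi(x,f(x))}{w(x)}.\tag{2.2}$$

*Proof.* Jensen's inequality gives $Q\sqrt w\le\sqrt\gamma\sqrt w+\sqrt b$. By (H1) and (H3), the overlap is continuous in $(x,a,x',a')$, so by (H4) it is bounded away from zero on compact sets. Hence Lemma 2.1 applies with $V=\sqrt w$. The operator $\mathcal T$ preserves $\mathbb C_{\sqrt w}(X)$, and its fixed point modulo constants solves the ACOE.

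For any policy,
$$\sum_{k<t}E\,c(x_k,a_k)=tg^*+h(x)-E\,h(x_t)+\sum_{k<t}E\,\Phi(x_k,a_k),\qquad E\,w(x_k)\le\gamma^kw(x)+\frac b{1-\gamma}.$$
We have $\Phi\ge0$, with equality along a measurable selector [6, Proposition D.5]. This gives the optimality of $g^*$ and (2.2). Under $f\in\mathbb F$, (2.1) shows that the seminorm of $x\mapsto E^{f,x}c(x_k,a_k)$ is $O(\rho^k)$. Thus $J(\cdot,f)$ is constant. □

*Remark 2.3.* Assumptions (B2) and (B3) of [2] require that $q(y|x,a)\le C(1+|x|)$ and that $\mu$ have an exponential moment. For a linear Gaussian system $x_{t+1}=Mx_t+\xi_t$, this would give
$$Q(B(Mx,1)|x)\le C(1+|x|)e^{-|Mx|/C}.$$
The left-hand side is a positive constant, so $M=0$.

## 3. The approximating control models

By a *rule* we mean a nonzero, finitely supported, positive measure on $X$. Given rules $\lambda_n$ with supports $\Gamma_n$, put
$$\beta_n(x,a)=\int p(y|x,a)\lambda_n(dy),\qquad Q_n(dy|x,a)=\frac{p(y|x,a)\lambda_n(dy)}{\beta_n(x,a)}.$$
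The kernel $Q_n$ is defined for $x$ in the open set $X_n=\{x:\min_a\beta_n(x,a)>0\}$.

When $\Gamma_n\subseteq X_n$, we obtain a finite state model $\mathcal M_n$, whose ACOE is
$$g_n^*+h_n(x)=\min_{a\in A}\{c(x,a)+Q_nh_n(x,a)\},\qquad x\in\Gamma_n.\tag{3.1}$$
For any solution, $g_n^*$ is the optimal average cost of $\mathcal M_n$. As in [2], a policy $f\in\mathbb F$ is *canonical* if, for some solution $h_n$, it attains the minimum on the right-hand side of (3.1) at every $x\in X_n$. The error of the method is
$$e_n=|g_n^*-g^*|+\sup\{J(f)-g^*:\ f\text{ canonical}\}.$$
We set $e_n=\infty$ if $\mathcal M_n$ is undefined or (3.1) has no solution. We do not discretize the actions.

**Definition 3.1.** A *reference measure* is a probability measure $\mu$ with a Lebesgue density $m:X\to(0,\infty)$. Its *empirical rules* are
$$\lambda_n=\frac1n\sum_{k=1}^n\frac{\delta_{Y_k}}{m(Y_k)},$$
where the $Y_k$ are i.i.d. with law $\mu$. We call $\mu$ *consistent* for $\mathcal M$ if, for each $\varepsilon>0$, we have $e_n\le\varepsilon$ w.h.p.

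For the empirical rules, $Q_n$ is the kernel (1.1) with $q=p/m$. These rules have mean $\ell$ and converge vaguely to $\ell$ almost surely. Assumption H is in force for the rest of this section.

**Lemma 3.2.** *Let $\mu$ be any reference measure and let $v\in\mathbb C_w(X)$. Almost surely, and uniformly on compact sets, $\beta_n\to1$, $Q_nv\to Qv$, and the overlaps of $Q_n$ converge to those of $Q$.*

*Proof.* The strong law of large numbers holds uniformly over a family of functions that depends continuously on a parameter in a compact metric space and has an integrable envelope; see [8, Theorem 2], whose proof uses only these properties. By (H3), this applies to $v\,p(\cdot|x,a)/m$, to $p(\cdot|x,a)/m$ and to $(p(\cdot|x,a)\wedge p(\cdot|x',a'))/m$. □

**Lemma 3.3.** *Suppose that $\Gamma_n\subseteq S\subseteq X_n$ and that $Q_nw\le\gamma'w+b'$ on $S\times A$, with $\gamma'\in(0,1)$ and $b'>0$. Suppose also that the overlaps of $Q_n$ are at least $\eta>0$ for states of $\Gamma_n$ with $w\le4b'/(1-\gamma')$. Then*
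$$e_n\le C\Big(\Delta+\sup_{x\notin S}w(x)^{-1/2}\Big),\qquad\text{where }\ \Delta=\sup_{S\times A}\frac{|Q_nh-Qh|}{w}.$$
*Here $\sup\emptyset=0$, and $C$ depends only on $\mathcal M$, $\gamma'$, $b'$ and $\eta$.*

*Proof.* By Lemma 2.1 with $V=w$, the Bellman operator $\mathcal T_n$ of $\mathcal M_n$ is a contraction. So (3.1) has a solution, unique up to an additive constant. On $\Gamma_n$ we have $|\mathcal T_nh-h-g^*|\le\Delta w$, and therefore
$$[h_n-h]\le[\mathcal T_nh_n-\mathcal T_nh]+[\mathcal T_nh-h]\le\rho[h_n-h]+\Delta/\tau.$$
After adding a constant to $h_n$, we get $|h_n-h|\le C\Delta w$ on $\Gamma_n$. The drift inequality then gives
$$|Q_nh_n-Qh|\le C\Delta w\quad\text{on }S\times A.\tag{3.2}$$

At a point minimizing $w$ on $\Gamma_n$ we have $w\le Q_nw$, so $w\le b'/(1-\gamma')$. Comparing the two optimality equations at that point yields $|g_n^*-g^*|\le C\Delta$.

If $f$ is canonical, (3.2) gives $\Phi(x,f(x))\le C\Delta w(x)$ on $S$. Moreover, $\Phi\le C\sqrt w$ everywhere. We conclude by (2.2). □

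**Proposition 3.4.** *Let $\mu$ be a reference measure. Suppose that there are $\gamma'<1$ and $b'$ such that, w.h.p., $\Gamma_n\subseteq X_n$ and $Q_nw\le\gamma'w+b'$ on $\Gamma_n\times A$. Then $\mu$ is consistent for $\mathcal M$.*

*Proof.* We may assume that $\gamma'\ge\gamma$ and $b'\ge b+1$. Fix $R\ge 4b'/(1-\gamma')$ and let $S=\Gamma_n\cup\{w\le R\}$. By Lemma 3.2, the hypotheses of Lemma 3.3 hold w.h.p., with $\eta$ independent of $R$.

On $\{w\le R\}$ we have $|Q_nh-Qh|\le R^{-1/2}$ w.h.p. On the rest of $S$, Jensen's inequality gives $|Q_nh|+|Qh|\le C\sqrt w\le CR^{-1/2}w$. Hence $e_n\le CR^{-1/2}$ w.h.p., with $C$ independent of $R$. □

## 4. Nonexistence of a universal reference measure

In this section $X=\mathbb R^2$, $\|x\|=\max\{|x_1|,|x_2|\}$, and
$$L=100,\qquad\theta(x)=Lx_1+x_2.$$
We have not tried to optimize the constants. The first system moves from $x$ to the point $y$ determined by
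$$y_1=\theta(x)+\xi,\qquad\theta(y)=L\xi',$$
where $\xi$ and $\xi'$ are independent standard normal variables. It is a Gaussian autoregression with nondegenerate noise and matrix
$$M=\begin{pmatrix}L&1\\-L^2&-L\end{pmatrix}.$$
Since $M^2=0$, it is stationary after two steps from any initial state. Its transition density is
$$p^1(y|x)=\frac{e^{-\theta(x)^2/2}}{2\pi L}\,e^{\theta(x)y_1-G(y)},\qquad G(y)=\tfrac12y_1^2+\tfrac12(y_1+y_2/L)^2.$$
The second system, with density $p^2$, is obtained by exchanging the two coordinates.

For a rule $\lambda$, let $P^i_\lambda(dy|x)$ be the normalization of $p^i(y|x)\lambda(dy)$, and define
$$r(\lambda)=\max\{s\ge0:\ \lambda\{\|y\|\ge s\}\ge e^{-s^2}\lambda(X)\}.$$
The next lemma shows that every sufficiently spread out rule creates a trap for one of the two systems.

**Lemma 4.1.** *Let $\lambda$ be a rule with $r=r(\lambda)\ge2$. There are $i\in\{1,2\}$ and a closed set $T\subseteq\{\|x\|\ge r/3\}$ such that*
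$$P^i_\lambda(T^c|x)\le e^{-14r^2}\ \text{ if }x\in T,\qquad P^i_\lambda(T|x)\ge e^{-10r^2}\ \text{ if }\|x\|\le r/101.$$

*Proof.* We may assume that $\lambda(X)=1$. One of the four half-planes $\{\pm y_i\ge r\}$ has mass at least $e^{-r^2}/4$. Both systems are invariant under $x\mapsto-x$, and exchanging coordinates exchanges them. So we may suppose that this half-plane is $\{y_1\ge r\}$, and take $i=1$. Put
$$\nu=e^{-G}\lambda,\qquad\Lambda(t)=\log\int e^{ty_1}\nu(dy).$$
Then $P=P_\lambda^1$ is given by $P(dy|x)=e^{ty_1-\Lambda(t)}\nu(dy)$, with $t=\theta(x)$.

*Step 1: bounds on $\Lambda$.* Since $\lambda\{\|y\|\ge s\}<e^{-s^2}$ for $s>r$,
$$\int e^{\|y\|^2/2}d\lambda=1+\int_0^\infty se^{s^2/2}\lambda\{\|y\|\ge s\}\,ds\le e^{r^2/2}+e^{-r^2/2}\le e^{r^2}.$$
As $\nu\le\lambda$, it follows that
$$\int e^{s\|y\|}d\nu\le e^{s^2/2+r^2}\qquad\text{for }s\ge0.\tag{4.1}$$
The set $E=\{y_1\ge r,\ \|y\|\le2r\}$ satisfies $\lambda(E)\ge e^{-r^2}/4-e^{-4r^2}\ge e^{-r^2}/8$, and $G\le4.1r^2$ on $E$. Hence
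$$\nu(E)\ge e^{-6r^2},\qquad\text{and so}\qquad\Lambda(t)\ge tr-6r^2\quad\text{for }t\ge0.\tag{4.2}$$

*Step 2: construction of $T$.* Put $t_0=50r$. The function $\Lambda$ grows at most linearly, because $\lambda$ has bounded support. So there is a smallest $t_*\ge t_0$ with $\Lambda(t_*)\le t_*^2/(16L)$. By (4.2), $\Lambda(t)\ge0.88\,tr$ for $t\ge t_0$, whence $t_*\ge1408r$.

Let $t_1=t_*/4\ge352r$. The minimality of $t_*$, the convexity of $\Lambda$ and the inequality $\Lambda(0)\le0$ give
$$\Lambda(t)\ge\frac{t^2}{16L}\ \text{ on }[t_0,t_1],\qquad\Lambda(t)\le\frac{t_1^2}{L}\ \text{ on }[0,4t_1].\tag{4.3}$$
Define $T=\{t_0\le\theta\le t_1\}$. Since $|\theta(x)|\le101\|x\|$, we have $\|x\|\ge r/3$ on $T$. Since $98r\le\theta\le202r$ on $E$, we have $E\subseteq T$.

*Step 3: leaving $T$.* Let $t=\theta(x)\in[t_0,t_1]$. If $\theta(y)<t_0$, then $y_1<r/2+\|y\|/L$. By (4.3), $t^2/(2L^2)\le0.08\,\Lambda(t)$. Using (4.1) and then (4.2), we obtain
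$$\begin{aligned}P(\theta<t_0|x)&\le\exp\{tr/2+t^2/(2L^2)+r^2-\Lambda(t)\}\\&\le\exp\{tr/2+r^2-0.92(tr-6r^2)\}\le e^{-14.4r^2}.\end{aligned}$$

If $\theta(y)>t_1$, then $\exp\{t_1(y_1+\|y\|/L-t_1/L)\}\ge1$. We use $\Lambda(t)\ge0$, the Cauchy–Schwarz inequality, (4.1) and (4.3) to get
$$\begin{aligned}P(\theta>t_1|x)&\le e^{-t_1^2/L}\int e^{(t+t_1)y_1}e^{t_1\|y\|/L}\,d\nu\\&\le\exp\{-t_1^2/L+\tfrac12\Lambda(2t+2t_1)+t_1^2/L^2+r^2/2\}\\&\le\exp\{-0.0049\,t_1^2+r^2/2\}\le e^{-600r^2}.\end{aligned}$$
For $r\ge2$, the two bounds add up to less than $e^{-14r^2}$.

*Step 4: entering $T$.* If $\|x\|\le r/101$, then $t=\theta(x)$ satisfies $|t|\le r$. Thus $ty_1\ge-2r^2$ on $E$, and $\Lambda(t)\le3r^2/2$ by (4.1). Now (4.2) gives $P(E|x)\ge e^{-9.5r^2}$. □

If $\psi$ is an invariant probability of a kernel $P$, the stationary flows into and out of a set $T$ are equal. For $D\subseteq T^c$, this gives
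$$\psi(D)\,\inf_{x\in D}P(T|x)\le\sup_{x\in T}P(T^c|x).\tag{4.4}$$

**Theorem 4.2.** *Let $\lambda_n$ be any rules converging vaguely to Lebesgue measure, and let $\psi_n^i$ be the invariant probability of $P^i_{\lambda_n}$. Then $r_n=r(\lambda_n)\to\infty$ and, for all large $n$,*
$$\min_{i=1,2}\psi_n^i\{\|x\|\le r_n/101\}\le e^{-4r_n^2}.$$
*In particular, for the cost $c(x)=\|x\|$, the larger of the two approximate average costs tends to infinity. This holds almost surely for the empirical rules of every reference measure.*

*Proof.* Fix $s\ge1$. By vague convergence, $\lambda_n\{\|y\|\le s\}$ stays bounded while $\lambda_n(X)\to\infty$. Hence $r_n\ge s$ eventually. Now combine Lemma 4.1 with (4.4). □

We turn to the policies. Let $u$ be a continuous probability density vanishing outside the square $\{\|x\|\le1\}$. Let $\chi:X\to[0,1]$ be Lipschitz, equal to $1$ on that square and to $0$ on $\{\|x\|\ge2\}$. For $\kappa>0$, define the model $\mathcal M^i_\kappa$ by $A=\{0,1\}$ and
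$$p(y|x,a)=(1-a\chi(x))\,p^i(y|x)+a\chi(x)\,u(y),\qquad c(x,a)=\|x\|+\kappa a.$$
In words, a controller who is in the square may pay $\kappa$ to remain there.

These models satisfy Assumption H. For $i=1$, take $w(x)=1+x_1^2+2\theta(x)^2$. Then
$$\int w(y)p^1(y|x)\,dy=2+\theta(x)^2+2L^2\le w(x)/2+2L^2+2,$$
which gives (H2). Conditions (H1) and (H3) are clear, and (H4) holds because $p(y|x,a)>0$ wherever $u(y)>0$. The case $i=2$ is symmetric.

**Theorem 4.3.** *For every $\kappa>0$, both $\mathcal M^1_\kappa$ and $\mathcal M^2_\kappa$ have optimal cost $g^*\le2\cdot10^4$. Let $\lambda_n$ be any rules converging vaguely to Lebesgue measure. For all large $n$, both approximating models are defined and have solutions to their ACOE, and at least one of them satisfies*
$$g_n^*\ge\kappa\qquad\text{and}\qquad J(f)\ge\kappa\ \text{ for every canonical policy }f.$$
*In particular, if $\kappa>2\cdot10^4$, no reference measure is consistent for both models.*

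*Proof.* Under action $0$, the stationary coordinates are centred, with standard deviations $\sqrt{L^2+1}$ and $L\sqrt{L^2+2}$. This gives the bound on $g^*$.

Take $n$ so large that $\int u\,d\lambda_n>0$ and $r=r(\lambda_n)\ge101(\kappa+2)$. Then $X_n=X$, and all the rows of $Q_n$ charge a common point. Lemma 2.1 on the finite set $\Gamma_n$, with $V\equiv1$, shows that (3.1) is solvable.

Let $i$ and $T$ be as in Lemma 4.1, put $P=P^i_{\lambda_n}$, and let $U$ be the normalization of $u\lambda_n$. Every $Q_n(\cdot|x,a)$ is a convex combination of $P(\cdot|x)$ and $U$. It equals $P(\cdot|x)$ if $a=0$ or $\|x\|\ge2$, and it equals $U$ if $a=1$ and $\|x\|\le1$.

Take any solution of (3.1), normalized so that $\min h_n=0$. On the support of $U$ we have $g_n^*+h_n\le1+\kappa+Uh_n$. Integrating with respect to $U$ gives $g_n^*\le\kappa+1$.

Let $H$ be the minimum of $h_n$ on the nonempty set $T\cap\Gamma_n$. On $T$, both actions have kernel $P$ and cost at least $\kappa+2$. At a minimizing point, (3.1) therefore gives
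$$\kappa+1+H\ge\kappa+2+(1-e^{-14r^2})H.$$
Thus $H\ge e^{14r^2}$, and so
$$Ph_n(x)\ge e^{4r^2}>2\kappa+1\qquad\text{whenever }\|x\|\le r/101.\tag{4.5}$$

Next, let $h_n(z)=0$, and let $a$ attain the minimum in (3.1) at $z$. Then $\|z\|\le\kappa+1$ and $Q_nh_n(z,a)\le\kappa+1$. The latter quantity is a convex combination of $Ph_n(z)$ and $Uh_n$, so (4.5) forces $Uh_n\le\kappa+1$.

It follows that $\kappa+Uh_n<Ph_n(x)$ whenever $\|x\|\le1$. Hence action $1$ is the only minimizer on the square. Integrating (3.1) with respect to $U$ now gives $g_n^*\ge\kappa$. In the original model, a canonical policy started in the square stays there and pays $\kappa$ at every step. Therefore $J(f)\ge\kappa$. □

*Remark 4.4.* By (2.1), the models $\mathcal M^i_\kappa$ satisfy Assumptions A, C, D and E of [2], with the Lipschitz weight $1+\tau\sqrt w$ and undiscretized actions. They also satisfy (B1) and (B3) for every reference measure with an exponential moment. So the remaining condition (B2) cannot be dropped from [2], even for a single, specially chosen $\mu$.

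## 5. Existence of a consistent reference measure

We now allow $\mu$ to depend on the model. Following the idea of [7], we make the sample fill the sublevel sets of $w$ in order. An additional difficulty is that isolated sample points carry large weights. We handle it by making the incompletely sampled region very small.

**Theorem 5.1.** *Every model satisfying Assumption H has a consistent reference measure, which can be chosen with an exponential moment.*

*Proof.* Define
$$t(x)=\gamma w(x)+b+1,\qquad\phi_{x,a}(y)=(w(y)-t(x))\,p(y|x,a).$$
If $\int\phi_{x,a}\,d\lambda_n<0$, then $\beta_n(x,a)>0$ and $Q_nw(x,a)\le t(x)$. By Proposition 3.4, it suffices to obtain this strict inequality w.h.p. on all of $\Gamma_n\times A$. We have $\int\phi_{x,a}\,d\ell\le-1$, and $\phi_{x,a}\ge0$ outside $\{w\le t(x)\}$. Hence
$$\int_D\phi_{x,a}\,d\ell\le-1\qquad\text{whenever }D\supseteq\{w\le t(x)\}.\tag{5.1}$$

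*Step 1: a partition.* For integers $j\ge\lfloor\min w\rfloor$, the shells $\{j\le w<j+1\}$ have positive finite volume. Let
$$B_j=1+\max\{|\phi_{x,a}(y)|:\ w(x),w(y)\le j+1,\ a\in A\}.$$
Divide the $j$th shell into finitely many Borel cells of positive volume at most $1/(jB_j)$. List the cells shell by shell as $E_1,E_2,\dots$. Let $j(k)$ be the index of the shell containing $E_k$, and put $D_k=E_1\cup\dots\cup E_k$.

For $k\ge2$, define
$$W_{n,k}=\sup_{w(x)\le j(k)+1,\ a\in A}\Big|\int_{D_{k-1}}\phi_{x,a}\,d(\lambda_n-\ell)\Big|.$$
The functions in this supremum form a totally bounded family for the uniform norm on $D_{k-1}$. Take a $\zeta$-net of this family, of size $s_\zeta$. If $m\ge\varepsilon$ on $D_{k-1}$, a variance bound for each member of the net gives
$$\mathbb E\,W_{n,k}\le2\zeta\,\ell(D_{k-1})+s_\zeta B_{j(k)}\sqrt{\ell(D_{k-1})/(n\varepsilon)}.$$
So there is $N(k,\varepsilon)$ such that $\mathbb E\,W_{n,k}\le1/k$ for all $n\ge N(k,\varepsilon)$ and all such densities $m$.

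*Step 2: the measure.* Put $N_1=1$ and $\varepsilon_1=1/(2\ell(E_1))$. For $k\ge2$, choose first an integer $N_k>N_{k-1}$, and then $\varepsilon_k>0$, such that
$$N_k\ge N\big(k,\min_{l<k}\varepsilon_l\big),\qquad\varepsilon_k\int_{E_k}e^{|y|}dy\le\frac{2^{-k}}{N_k}.$$
Set $m=\varepsilon_k$ on $E_k$ for $k\ge2$. These cells receive total mass at most $1/2$. Spread the remaining mass uniformly on $E_1$, so that $m\ge\varepsilon_1$ there. The resulting measure $\mu$ has an exponential moment.

*Step 3: the drift inequality.* Let $N_k\le n<N_{k+1}$ and $j=j(k)$. We have $n\mu(D_k^c)\le2^{-k}$. By Markov's inequality, with probability at least $1-2^{-k}-3/k-3/j$,
$$\Gamma_n\subseteq D_k,\qquad W_{n,k}\le1/3,\qquad B_j\lambda_n(E_k)\le1/3.$$
On this event, every $x\in\Gamma_n$ has $w(x)<j+1$. For large $j$ this gives $t(x)<j$, so (5.1) applies with $D=D_{k-1}$. Therefore
$$\int\phi_{x,a}\,d\lambda_n\le-1+\tfrac13+\tfrac13<0\qquad\text{on }\Gamma_n\times A.$$
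Both $k$ and $j$ tend to infinity with $n$, which completes the proof. □

## 6. Application to systems with Gaussian disturbances

The two systems of Section 4 have different noise covariances. We now fix the covariance, which after a linear change of variables is the identity. Let $\mathcal G$ be the class of models
$$x_{t+1}=F(x_t,a_t)+\xi_t,\qquad\xi_t\ \text{i.i.d. standard normal in }\mathbb R^d,$$
where $F$ and $c$ are continuous, $\sup_a|c(x,a)|$ has polynomial growth, and
$$N(F(x,a))\le\alpha N(x)+b_0$$
for some norm $N$ and constants $\alpha\in(0,1)$ and $b_0$. The norm may depend on the model. Thus $\mathcal G$ contains every linear system with spectral radius less than one and bounded controls.

Throughout this section, the reference density $m$ is log-concave. In particular, it is continuous and satisfies $m(y)\le Ce^{-|y|/C}$. For large $n$, let $r_n^-$ be the radius of the largest ball centred at $0$ contained in the convex body
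$$K_n=\{m\ge1/n\},$$
and let $r_n^+$ be the radius of the smallest such ball containing it. Then $r_n^-\to\infty$ and $r_n^+=O(\log n)$. We call $\mu$ *round* if $r_n^+/r_n^-\to1$.

**Lemma 6.1.** *There are $c_0,C_0>0$ such that, for each $\delta\in(0,1)$, the following hold w.h.p.*

(a) $\Gamma_n\subseteq(1+\delta)K_n$.

(b) $\lambda_n(B(z,1))\ge c_0$ *for all* $z\in(1-\delta)K_n$.

(c) $\int(1+|y|)^{-d-1}\lambda_n(dy)\le C_0$.

*Proof.* If $y\notin(1+\delta)K_n$, log-concavity gives $m(y)^{1/(1+\delta)}m(0)^{\delta/(1+\delta)}<1/n$, so $m(y)\le Cn^{-1-\delta}$. Hence (a) fails with probability at most $Cn^{1-(1+\delta)(1-s)}\int m^s\,d\ell$, for any $s\in(0,1)$. This tends to zero if $s$ is small.

For (b), tile $X$ by cubes of diameter one, and let $2c_0$ be their volume. Once $\delta r_n^-\ge2$, a cube meeting $(1-\delta)K_n$ lies in $(1-\delta/2)K_n$, where $m\ge m(0)^{\delta/2}n^{-1+\delta/2}$. The $\lambda_n$-mass of such a cube has mean $2c_0$ and variance at most $Cn^{-\delta/2}$. There are $O(\log^dn)$ such cubes, so Chebyshev's inequality proves (b).

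Statement (c) follows from the law of large numbers. □

Given a model in $\mathcal G$, fix $\zeta>0$ with $(1+3\zeta)\alpha^2<1$. Rescale $N$ so that $(1+1/\zeta)N(y)^2\le|y|^2/4$, and put $w=\exp(N^2)$. Then
$$w(y)\le w(z)^{1+\zeta}e^{|y-z|^2/4}\quad\text{for all }y,z,\tag{6.1}$$
$$\sup_aw(F(x,a))^{1+3\zeta}=o(w(x))\quad\text{as }|x|\to\infty.\tag{6.2}$$
Taking $z=F(x,a)$ in (6.1) gives $Qw\le w/2+b$ for some $b$. The other conditions of Assumption H are immediate, and $X_n=X$.

**Lemma 6.2.** *If $\mu$ is round, there is $b'$ such that, w.h.p., $Q_nw\le w/2+b'$ on $X\times A$.*

*Proof.* Choose $\delta\in(0,1/2]$ with $5\delta|y|^2\le\zeta N(y)^2$ for all $y$, and put $r=r_n^+$. By roundness and Lemma 6.1 with $\delta/2$, w.h.p. $\Gamma_n\subseteq B(0,(1+\delta)r)$, the bound in (b) holds on $B(0,(1-\delta)r)$, and (c) holds.

Let $\theta=F(x,a)$, and let $z$ be the point of $B(0,(1-\delta)r)$ nearest to $\theta$. It lies on the segment $[0,\theta]$, so $w(z)\le w(\theta)$, whatever the norm $N$. The measure $Q_n(dy|x,a)$ is the normalization of
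$$\exp\{\langle\theta-z,y-z\rangle-|y-z|^2/2\}\,\lambda_n(dy).$$
By (b), the total mass of this measure is at least $c_0e^{-|\theta|-1/2}$.

If $z\ne\theta$, then $r\le2|\theta|$, and for $y\in\Gamma_n$ we have
$$\langle\theta-z,y-z\rangle\le2\delta r|\theta|\le4\delta|\theta|^2.$$
The final bound is trivial if $z=\theta$. By (c), we also have $\int e^{-|y-z|^2/4}\lambda_n(dy)\le C(1+|\theta|)^{d+1}$. Using (6.1), we conclude that
$$Q_nw(x,a)\le Cw(\theta)^{1+\zeta}e^{5\delta|\theta|^2}\le Cw(\theta)^{1+2\zeta}.$$
The result follows from (6.2). □

**Theorem 6.3.** *Let $\mu$ be a log-concave reference measure on $\mathbb R^d$.*

(i) *If $\mu$ is round, it is consistent for every model in $\mathcal G$.*

(ii) *If $d\ge2$ and $\mu$ is not round, there is a matrix $M$ with $M^2=0$ such that, for the model $F(x,a)=Mx$, $c(x,a)=|x|$, we have $g_n^*\to\infty$ in probability along a subsequence.*

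*Proof.* Part (i) follows from Lemma 6.2 and Proposition 3.4.

For (ii), write $r=r_n^+$. By Blaschke's selection theorem, there is a subsequence along which $r_n^-/r$ stays bounded away from one and $K_n/r$ converges in Hausdorff distance to a compact convex set $K\subseteq B(0,1)$. We work along this subsequence.

The support function $\sigma(u)=\max_{y\in K}\langle u,y\rangle$ has maximum one and minimum less than one on the unit sphere. Thus $\sigma(u)/|u|$ is a nonconstant, locally Lipschitz function on the connected set $\mathbb R^d\setminus\{0\}$. It is therefore differentiable, with nonzero gradient, at some unit vector $u$. This means that $y^*=\nabla\sigma(u)$ is the unique maximizer of $\langle u,\cdot\rangle$ on $K$ and is not a multiple of $u$. Choose $v\perp u$ with $\langle v,y^*\rangle=2$.

By uniqueness of the maximizer and compactness, there are $\delta\in(0,1/2)$ and $\varepsilon>0$ such that
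$$\langle v,y'\rangle\ge1\qquad\text{and}\qquad\langle u,y'-y\rangle\ge\varepsilon\tag{6.3}$$
whenever $|y'-y^*|\le2\delta$, $\operatorname{dist}(y,K)\le2\delta$ and $\langle v,y\rangle\le1$. Put
$$L'=2+8/\varepsilon,\qquad M=L'uv^{\top},\qquad T=\{x:\langle v,x\rangle\ge r\}.$$
Then $M^2=0$. The measure $Q_n(dy|x)$ is the normalization of $e^{t\langle u,y\rangle}\nu_n(dy)$, where $t=L'\langle v,x\rangle$ and $\nu_n=e^{-|y|^2/2}\lambda_n$.

Suppose that (a)–(c) hold and that $n$ is large. Every point of $\Gamma_n/r$ is then within $2\delta$ of $K$. There is also a ball $D=B(z,1)$, with $z\in(1-\delta)K_n$, such that $D/r\subseteq B(y^*,2\delta)$. In particular, $D\subseteq T$ and $|y|\le2r$ on $D$. By (b) and (c), $\nu_n(D)\ge c_0e^{-2r^2}$ and $\nu_n(X)\le C$.

For $x\in T$ we have $t\ge L'r$, so (6.3) gives
$$Q_n(T^c|x)\le e^{-t\varepsilon r}\,\nu_n(X)/\nu_n(D)\le Ce^{-6r^2}.$$
If $|t|\le r$, the normalizing constant is at most $e^{r^2}\int e^{-|y|^2/4}d\lambda_n\le Ce^{r^2}$. In that case
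$$Q_n(T|x)\ge Q_n(D|x)\ge e^{-5r^2}/C.$$
By (4.4), the invariant probability gives mass at most $Ce^{-r^2}$ to $\{|\langle v,x\rangle|\le r/L'\}$. Hence
$$g_n^*\ge(1-Ce^{-r^2})\,\frac{r}{L'|v|}\to\infty.\qquad\square$$

For example, when $d\ge2$, a Gaussian reference measure is consistent for all of $\mathcal G$ exactly when its covariance is a multiple of the noise covariance. Multiplying any other covariance by a large constant does not help. The density proportional to $e^{-|y|}$ is consistent for all of $\mathcal G$, while the one proportional to $e^{-|y_1|-\dots-|y_d|}$ is not.

On the line, part (i) shows that $e^{-|y|}/2$ works for every noise variance. So the dimension two in Theorem 4.2 cannot be lowered.

**Theorem 6.4.** *Suppose that $\mu$ is log-concave and round, and that $\log m(y)=o(|y|^2)$. Then $e_n=O_{\mathbb P}(n^{-1/2})$ for every model in $\mathcal G$. This applies in particular to $m(y)\propto e^{-|y|}$.*

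*Proof.* Let $\varphi$ be the standard normal density. For $v\in\{1,h\}$, put
$$Z_v(\theta)=\int v(y)\varphi(y-\theta)\,(\lambda_n-\ell)(dy).$$
We have $v^2\le Cw$, and $(\partial^j\varphi(y))^2\le Ce^{-|y|^2/2}$ for multi-indices $|j|\le d$. For every $s>0$ we also have $1/m(y)\le C_se^{s|\theta|^2+s|y-\theta|^2}$. Taking $s$ small and using (6.1) with $z=\theta$, we obtain
$$\mathbb E|\partial^jZ_v(\theta)|^2\le\frac1n\int\frac{v(y)^2(\partial^j\varphi(y-\theta))^2}{m(y)}\,dy\le\frac Cn\,w(\theta)^{1+2\zeta}.$$

On each unit lattice cube $I$, Sobolev's inequality gives $\sup_I|Z_v|^2\le C\sum_{|j|\le d}\int_I|\partial^jZ_v|^2$. Therefore
$$\mathbb E\sup_\theta\frac{|Z_v(\theta)|^2}{w(\theta)^{1+3\zeta}}\le\frac Cn\sum_I\frac{\sup_Iw^{1+2\zeta}}{\inf_Iw^{1+3\zeta}}\le\frac Cn.$$
The series converges because $\log w$ grows quadratically, while its oscillation on a cube grows only linearly.

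By (6.2), there are thus random variables $\Xi_n$ with $\mathbb E\,\Xi_n^2\le C/n$ such that $|Z_v(F(x,a))|\le\Xi_n\sqrt{w(x)}$ for all $(x,a)$ and both choices of $v$. Since $\beta_n=1+Z_1(F)$, we have
$$Q_nh-Qh=Z_h(F)-Z_1(F)\,Q_nh.$$
By Lemma 6.2 and Jensen's inequality, $|Q_nh|\le C\sqrt w$ w.h.p. Hence $|Q_nh-Qh|\le C\Xi_nw$ w.h.p. Lemmas 3.2 and 6.2 allow us to apply Lemma 3.3 with $S=X$, and we obtain $e_n\le C\Xi_n$ w.h.p. □

The constants in Theorem 6.4 depend on the model and on $d$. Our positive results are statements in probability, and we do not claim exponential concentration inequalities such as those of [2].

*Example 6.5.* For standard Gaussian noise in the plane, the Tauchen–Hussey chain [14] has $Q_n(dy|x)$ proportional to $e^{\langle Mx,y\rangle}\nu_n(dy)$, where $\nu_n$ is the product of two $n$-point Gauss–Hermite probability rules. Its nodes fill a square rather than a disc, and the same trap appears. Take
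$$u=(1,2)^{\top},\qquad v=(2,-1)^{\top},\qquad M=100\,uv^{\top},$$
so that $M^2=0$.

Let $R$ be the largest zero of the monic Hermite polynomial $\mathrm{He}_n$; it tends to infinity with $n$. For $k<n$, the zeros of $\mathrm{He}_k$ are symmetric and lie in $(-R,R)$, so $0<\mathrm{He}_k(R)\le R^k$. By Christoffel's formula, the weight of the node $R$ is
$$\Big(\sum_{k<n}\mathrm{He}_k(R)^2/k!\Big)^{-1}\ge e^{-R^2}.$$
Thus the corner $y^*=(R,R)$ has weight at least $e^{-2R^2}$. It lies in $T=\{\langle v,x\rangle\ge R/2\}$.

A node $y\notin T$ has $y_1<3R/4$, so $\langle u,y^*-y\rangle\ge R/4$. Hence $Q_n(T^c|x)\le e^{-10.5R^2}$ on $T$. All nodes satisfy $|\langle u,y\rangle|\le3R$, so $Q_n(T|x)\ge e^{-8R^2}$ on the strip $\{|\langle v,x\rangle|\le R/100\}$.

By (4.4), this strip has stationary mass at most $e^{-2.5R^2}$. The stationary laws of the Tauchen–Hussey chains therefore escape to infinity. By Theorem 6.3(i), i.i.d. nodes drawn from the same Gaussian weight give a consistent approximation of the same system.
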